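# Linear-Time Perfect Sampling at Arbitrarily High Activity for Hard Disks and Spheres with Uniform and Related Radius Laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact simulation of hard spheres with bounded random radii in dimensions two and three, on a torus or in a cube with hard walls. Known linear-time guarantees require the activity to stay below a constant. We give a perfect sampler whose expected running time is linear in the expected size of its output, with an absolute constant. This holds at every activity if the radius law has a nonincreasing density on $(0,\infty)$, as the uniform law on $(0,r)$ does. It holds at all sufficiently large activities if the radius distribution function has a positive finite derivative at zero, whatever its shape elsewhere. Under the same assumptions we prove strong spatial mixing, uniqueness of the Gibbs measure and analyticity of the pressure. The proof represents hard spheres as the outermost members of a gas in which spheres may be nested. We show that this gas satisfies a spectral stability condition uniformly in the activity.

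## 1 Introduction

A hard-sphere model is a Poisson process of spheres conditioned to have no overlaps. Sampling from it is easy when overlaps are rare, so the main question is how much crowding an efficient exact algorithm can tolerate. Moka, Juneja and Mandjes [17] give this question a precise form. They place centers on $[0,1]^d$ with intensity $\lambda$, draw radii from a bounded law $F$, and multiply the radii by $\lambda^{-\eta}$. After rescaling, this is the model with radius law $F$ and activity $z=\lambda^{1-\eta d}$. In their dense regime $\eta d<1$, the activity grows like a power of the volume. We show that for $d=2,3$ and a broad class of laws $F$, even this regime admits perfect sampling in time linear in the size of the sample.

**Literature Review:** For $\eta d<1$, it is shown in [17] that naive acceptance-rejection (AR) takes time $e^{(1+o(1))\lambda}$. The version of dominated coupling from the past [11] analysed there takes at least that long. Their importance sampler gains an exponential factor, but no polynomial bound is obtained.

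For equal spheres at low activity, linear or nearly linear perfect samplers were given by Huber [9] and by Guo and Jerrum [6]. Anand, Göbel, Pappik and Perkins [1] obtain linear time from strong spatial mixing. Let $v$ be the volume that one sphere excludes to other centers. Michelen and Perkins [16] proved strong spatial mixing for $zv<e$; see [13] for approximate sampling. The best published range that we know is due to Göbel, Jenssen, Michelen, Pappik, Perkins and Schiller [5], who reach $zv\approx7.56$ for $d=2$ and $zv\approx11.60$ for $d=3$. They use the spectral criterion of Kondratiev, Kuna and Ohlerich [12], which belongs to the Bochner method of [3]. The criterion holds at all activities for certain soft potentials, but [5] shows that it cannot do so for a translation-invariant potential with a hard core.

For random radii, disagreement percolation gives uniqueness at low activity [8]. Fluids with fluctuating sphere sizes were studied numerically in [22].

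**Our Contributions:** All results are for $d\in\{2,3\}$ and bounded radii.

- We construct a perfect sampler with optimal order of expected running time (Theorem 1). It covers all nonincreasing radius densities at every activity. At large activity it needs no monotonicity: it suffices that $F(s)/s$ has a positive finite limit at zero. For such laws, the cost in the dense regime of the torus model of [17] is $O(\lambda^{d(1+\eta)/(d+1)})$.

- Under the same assumptions we prove exponential strong spatial mixing with absolute constants, uniqueness, and analyticity of the pressure (Theorem 2).

- The main step is to apply the criterion of [12] to a different gas, in which spheres may be nested but may not cross. Dividing a weight by the partition function of an interior is a classical device for contours [20], and it appears in Jansen's hierarchical cubes [10]. We show that for Euclidean spheres with a nonincreasing radius density it brings every activity within the criterion (Proposition 2).

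The algorithm combines the sequential thinning of [8], the lazy recursion of Anand and Jerrum [2], and Bernoulli factories, which were used for hard spheres in [1]. An additional step handles spheres much larger than the typical one, since the ratio of the two sizes is unbounded as $z\to\infty$.

**Organization:** Section 2 defines the model and states the theorems. Section 3 introduces nested spheres and the stability condition. Section 4 gives the algorithm, and Section 5 concludes. Proofs are in Appendix A.

## 2 Hard-sphere Model and Main Results

**Notation:** Throughout, $d\in\{2,3\}$. A *sphere* is an open ball $B(x,r)$, and $\gamma$ is the volume of the unit ball. The family of spheres that meet a set $K$ is $\mathcal N(K)$. For a configuration $\omega$, the family $\mathcal N(\omega)$ consists of the spheres that meet a member of $\omega$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d$, whose values may change.

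**The model:** Let $F$ be a probability law on $(0,\bar r]$, identified with its distribution function. Let $z>0$ and $\sigma(dx,dr)=z\,dx\,F(dr)$. For a bounded Borel family $\mathcal D$ of spheres, put

$$
Z(\mathcal D)=\sum_{j\ge0}\frac1{j!}\int_{\mathcal D^j}I(B_1,\dots,B_j\text{ are disjoint})\,d\sigma^j,
\qquad
p_{\mathcal D}(K)=\frac{Z(\mathcal D\setminus\mathcal N(K))}{Z(\mathcal D)}.
$$

Let $\mu_{\mathcal D}$ be the Poisson process of intensity $\sigma$ on $\mathcal D$, conditioned on disjointness. Then $p_{\mathcal D}(K)$ is the probability that no sphere meets $K$.

A family is *hereditary* if it contains every sphere that lies inside one of its members. The *torus model* uses all spheres of radius less than $T/2$ on a torus of side $T>2\bar r$. The *hard-wall model* uses all spheres contained in $[0,T]^d$. Both families are hereditary, and they remain so when any $\mathcal N(K)$ is removed.

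A *Gibbs measure* is a law on locally finite packings of $\mathbb R^d$ with the following property. Given the spheres not contained in a cube, the remaining ones have law $\mu_{\mathcal D}$, where $\mathcal D$ consists of the spheres in the cube that avoid the given ones. The *pressure* $\Pi(z)$ is the limit of $T^{-d}\log Z$ in the hard-wall model, which exists by superadditivity.

The typical distance between centers turns out to be of order

$$
\ell=\inf\{s>0:\ z s^dF(s)\ge1\}.
$$

**Admissible parameters:** We call $(F,z)$ *admissible* in either of two cases.

- **(A)** $F$ has a nonincreasing density on $(0,\infty)$, and $z>0$ is arbitrary.
- **(B)** For some $a\in(0,a_0)$ and all $t>0$, $F(ts)/F(s)\to t^a$ as $s\downarrow0$. In addition, $z\notin[z_0,z_1]$.

The constant $a_0>1$ depends only on $d$, and $0<z_0<z_1<\infty$ depend on $F$ and $d$. They are fixed in Proposition 3. Case (B) allows atoms and some increasing densities. For example, it covers a law that puts mass $0.99$ at $\bar r$ and spreads the rest uniformly on $(0,\bar r)$.

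We use a real-number model of computation. Arithmetic, elementary functions, rounding, uniform random variables, and evaluations of $F$ and its quantile function have unit cost. The length $\ell$ is part of the input.

**Theorem 1.** *Let $(F,z)$ be admissible, and let $n=\max\{1,(T/\ell)^d\}$. Algorithm 3 returns a perfect sample from the torus model or the hard-wall model in expected time at most $Cn$. If $T\ge4\ell$, the expected number of spheres in the sample is at least $cn$.*

**Theorem 2.** *Let $(F,z)$ be admissible.*

1. *Let $\rho,D>0$, and suppose that two bounded hereditary families have the same members inside $B(x,\rho+D)$. Then the two laws of the spheres that meet $B(x,\rho)$ differ in total variation by at most $C(1+\rho/\ell)^de^{-cD/\ell}$.*
2. *There is exactly one Gibbs measure.*
3. *The pressure is real analytic at $z$.*

Substituting $T=\lambda^\eta$ and $z=\lambda^{1-\eta d}$ in Theorem 1 gives the following.

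**Corollary 1.** *Consider the torus model of [17], and suppose that $F(s)/s$ has a positive finite limit at zero. As $\lambda\to\infty$, a perfect sample can be generated in expected time*

$$
O\big(\lambda^{d(1+\eta)/(d+1)}\big)\quad\text{if }0<\eta d<1,
\qquad
O(\lambda)\quad\text{if }\eta d>1.
$$

*If $F$ has a nonincreasing density, the bound $O(\lambda)$ also holds for $\eta d=1$, however large $\bar r$ is.*

## 3 Nested Spheres

From now on, lengths are measured in units of $\ell$. The intensity becomes $\sigma=dx\,\Lambda(dr)$, where

$$
\Lambda((0,r])=z\ell^dF(\ell r).
$$

Let $Z_r$ be the partition function of the spheres contained in a sphere of radius $r$, and define

$$
\nu(dr)=\Lambda(dr)/Z_r .
$$

Two spheres *cross* if they meet and neither contains the other. The *nested model* on $\mathcal D$ is the Poisson process of intensity $dx\,\nu(dr)$ on $\mathcal D$, conditioned to have no crossing pair.

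**Proposition 1.** *If $\mathcal D$ is bounded and hereditary, the nested model has partition function $Z(\mathcal D)$, and its maximal spheres have law $\mu_{\mathcal D}$.*

The Fourier transform of the crossing kernel is

$$
A_k(r,s)=\int_{|r-s|<|x|<r+s}e^{ikx_1}\,dx,\qquad k\ge0.
$$

Let $\kappa(\Lambda)$ be the least $\kappa\ge0$ such that

$$
\iint A_k(r,s)g(r)g(s)\,\nu(dr)\nu(ds)\ge-\kappa\int g^2\,d\nu
\tag{1}
$$

for all $k\ge0$ and all real $g\in L^2(\nu)$. It does not depend on the unit of length.

**Stability condition:**

- **(S1)** $\Lambda((0,1])\ge1/2$, and $\Lambda((0,r])\le8r^2$ for all $r\ge1$.
- **(S2)** $\kappa(\Lambda)\le0.999$.

The next result is the central estimate. It places no bound on the size of the density.

**Proposition 2.** *If $\Lambda\ne0$ is finite on bounded sets and has a nonincreasing density on $(0,\infty)$, then*

$$
\kappa(\Lambda)\le\frac{2}{1+3/\sqrt7}<0.94\quad(d=2),
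\qquad
\kappa(\Lambda)\le0.995\quad(d=3).
$$

**Proposition 3.** *The constants $a_0,z_0,z_1$ can be chosen so that, for every admissible $(F,z)$, the measure $t\Lambda$ satisfies the stability condition for all $t$ in a neighbourhood of $1$.*

**Proposition 4.** *Under the stability condition, part 1 of Theorem 2 holds with $\ell=1$, both in $\mathbb R^d$ and on the torus.*

**Remark 1** (Effect of nesting). For uniform radii and large $z$, spheres of radius comparable to $\ell$ cover a fixed fraction of space, so the problem has no small parameter. Nesting helps in two ways. Large spheres are discounted by $Z_r$, and a very small sphere, which obstructs every hard sphere that would cover it, crosses very few spheres.

## 4 Recursive AR Algorithm

Order spheres by decreasing radius, breaking ties by the first coordinate of the center. A family is *increasing* if it contains every sphere that contains one of its members. Let $R$ be a large constant depending only on $d$, chosen in Appendix A.5, and put

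$$
L=R^{d+1},\qquad \delta=e^{-R},\qquad b(r)=2^{1-\lfloor r/2\rfloor}.
$$

Two procedures call each other. In both, $\mathcal D$ is bounded and hereditary.

**Algorithm 1** Draw$(\mathcal D,\mathcal T)$, for an increasing family $\mathcal T$

1. Generate a Poisson process of proposals on $\mathcal T$ with intensity $b(r)\sigma$, and visit them in order.
2. At a proposal $B$, form $\mathcal D_B$ from $\mathcal D$ by deleting all members of $\mathcal T$ that precede $B$ and all spheres that meet an accepted proposal.
3. Accept $B$ if $B\in\mathcal D_B$ and Test$(\mathcal D_B,B)$ returns 1.
4. Return the accepted spheres.

**Algorithm 2** Test$(\mathcal D,B)$, for $B=B(x,r)\in\mathcal D$

*If $r>R$:*

1. Place $k=\lfloor r/2\rfloor$ disjoint spheres $B_1,\dots,B_k$ of radius 2 along a diameter of $B$, and set $B_{k+1}=B$.
2. Put $\mathcal D_j=\mathcal D\setminus\mathcal N(B_1\cup\dots\cup B_{j-1})$ and $p_j=p_{\mathcal D_j}(B_j)$. To toss a coin of bias $p_j$, check whether Draw$(\mathcal D_j,\mathcal N(B_j))$ is empty.
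3. Return the product of independent coins of biases $\frac12,\,2p_1,\dots,2p_k,\,p_{k+1}$.

*If $r\le R$:*

4. Let $\mathcal T_1$ consist of the spheres of radius greater than $R$ that meet the closure of $B(x,L)$. Set $\omega_1=$ Draw$(\mathcal D,\mathcal T_1)$. If $\omega_1$ meets $B$, return 0.
5. Put $\mathcal D'=\mathcal D\setminus(\mathcal T_1\cup\mathcal N(\omega_1))$. Let $\mathcal D^0$ consist of its members inside $B(x,L)$, and put $p^0=p_{\mathcal D^0}(B)$. With probability $1-\delta$, return a coin of bias $p^0/b(r)$.
6. Otherwise set $\omega_2=$ Draw$(\mathcal D',\mathcal N(\partial B(x,L)))$. Put $\mathcal D^1=\mathcal D^0\setminus\mathcal N(\omega_2)$ and $p^1=p_{\mathcal D^1}(B)$. Return a coin of bias

$$
q=\frac1{b(r)}\Big(p^0+\frac{p^1-p^0}{\delta}\Big).
$$

Coins of biases $p^0$ and $p^1$ are tossed by naive AR on the families $\mathcal D^0$ and $\mathcal D^1$, whose masses are bounded. The other biases are obtained from the Bernoulli factory of Lemma 1. No partition function is evaluated.

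**Proposition 5.** *Assume the stability condition, and on the torus let $T>4L$. Both procedures terminate almost surely. Draw returns the restriction to $\mathcal T$ of a sample from $\mu_{\mathcal D}$. Test returns a coin of bias $p_{\mathcal D}(B)/b(r)$.*

**Algorithm 3** Perfect sampler

1. If $T\le4L$, use naive AR.
2. Otherwise divide the domain into closed cubes $Q_1,Q_2,\dots$ of side $T/\lceil T\rceil$, and let $\mathcal D$ be the family of the model.
3. For each $i$ in turn, output $\omega=$ Draw$(\mathcal D,\mathcal N(Q_i))$, and delete $\mathcal N(Q_i)\cup\mathcal N(\omega)$ from $\mathcal D$.

## 5 Conclusion

For uniform radii on $(0,\bar r)$ in two and three dimensions, the torus model can be sampled perfectly in linear time in every regime of [17], and it has no phase transition. In the dense regime, a condition on $F$ near zero is enough.

Our constants are very large, and we make no claim about practical speed or about impatient-user bias. The results do not cover equal radii, dimensions $d\ge4$, or the Euclidean variant of [17] in which spheres may protrude from the cube. It remains open how large the index $a_0$ can be taken.

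## Appendix A Proofs

We use the following known result.

**Lemma 1** (Nacu and Peres [19, Theorem 1]). *For each $\varepsilon>0$, an algorithm converts tosses of a coin of unknown bias $p\le\frac12-\varepsilon$ into one toss of bias $2p$. The number of tosses used has an exponential tail.*

The algorithm can be run with work polynomial in the number of tosses [14]. The tail bound is uniform when $p$ is bounded away from zero, by compactness and comparison of likelihoods at nearby biases. Thinning followed by repeated doubling therefore gives the same guarantees for $p\mapsto Kp$, for fixed $K$, whenever $\varepsilon\le Kp\le1-\varepsilon$.

### A.1 Proof of Proposition 1

Write $\tilde Z$ for partition functions of the nested model. Its maximal spheres are disjoint, and every other sphere lies in exactly one of them. Since $\mathcal D$ is hereditary, integrating out the contents of a maximal sphere of radius $r$ gives the factor $\tilde Z_r$. The maximal spheres thus form a hard-sphere model with radius measure $(\tilde Z_r/Z_r)\Lambda(dr)$ and partition function $\tilde Z(\mathcal D)$.

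It remains to show that $\tilde Z_r=Z_r$. Apply the last observation inside a sphere and compare the two series term by term. For $r$ in a bounded interval this gives

$$
|\tilde Z_r-Z_r|\le C'\int_{(0,r)}(r-s)^d\,|\tilde Z_s-Z_s|\,\Lambda(ds),
$$

where $C'$ depends on $\Lambda$ and the interval. Choose $\varepsilon$ with $C'\varepsilon^d\Lambda((0,\infty))<1$. Equality on $(0,r_0]$ then implies equality on $(0,r_0+\varepsilon]$, and induction from $r_0=0$ completes the proof. ∎

We record two consequences of (S1). We have $Z_2\ge1+\gamma/2>5/2$, and a sphere of radius $r$ contains $\lfloor r/2\rfloor$ disjoint spheres of radius 2. Hence

$$
Z_r\ge(5/2)^{\lfloor r/2\rfloor},\qquad \int e^{r/3}\,\nu(dr)\le C.
\tag{2}
$$

If $B\in\mathcal D$ has radius $r$, then

$$
e^{-C(1+r)^d}\le p_{\mathcal D}(B)\le1/Z_r.
\tag{3}
$$

The upper bound follows from $Z(\mathcal D)\ge Z_r\,Z(\mathcal D\setminus\mathcal N(B))$. For the lower bound, adding $\mathcal N(B)$ multiplies the nested partition function by at most $\exp\int\gamma(r+s)^d\nu(ds)$.

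### A.2 Proof of Proposition 2

Write $\Lambda(dr)=f(r)\,dr$. After a change of scale, (S1) holds. By (2), the kernels $A_k$ are then Hilbert–Schmidt and continuous in $k$. It is enough to prove (1) for $k>0$ and compactly supported $g$. Let

$$
m=m(r)=\gamma\int_0^rf(s)(r-s)^d\,ds
$$

be the mass of the spheres contained in a sphere of radius $r$.

**Lemma 2.** *If $d=2$, then $Z_r\ge1+m+\frac9{28}m^2$. If $d=3$, then $Z_r\ge\Psi(m):=(1+\frac6{35}m)^{35/6}$.*

*Proof.* We have $Z_r=\sum_jt_jm^j/j!$, where $t_j$ is the probability that $j$ independent random subspheres are disjoint.

After scaling, a random subsphere is $B((1-S)X,S)$, where $X$ is uniform in the unit ball and $S$ has density proportional to $f(rs)(1-s)^d$. This sphere increases with $S$. Also, $S$ is stochastically largest when $f$ is constant. Thus $1-t_2\le o_d$, where $o_d$ is the overlap probability for constant $f$.

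We find $o_d$ by the ordering-fraction computation for causal sets [15]. Take two independent uniform points of the double cone $|x|+|s|<1$, and write $(x,s)\prec(x',s')$ if $|x-x'|<s'-s$. Put $u=(1+s'-|x'|)/2$ and $w=(1+s'+|x'|)/2$. These have joint density $d(d+1)(w-u)^{d-1}$ on $0<u<w<1$. By Lorentz invariance, the predecessors of $(x',s')$ fill a fraction $(uw)^{(d+1)/2}$ of the double cone. Therefore

$$
\mathbb P(\prec)=\tfrac d2\,\mathrm{Beta}\big(\tfrac{d+3}2,d\big),
$$

which is $4/35$ for $d=2$ and $1/20$ for $d=3$.

If the first point is in the lower half and the second in the upper half, the relation means that two subspheres overlap. If both are in the same half, it means that a specified subsphere contains the other. This has probability $\mathbb E S^{d+1}$, which is $1/20$ for $d=2$ and $1/70$ for $d=3$. So $4\mathbb P(\prec)=o_d+2\mathbb ES^{d+1}$, and

$$
o_2=5/14,\qquad o_3=6/35.
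$$

This proves the claim for $d=2$.

For $d=3$ we use the argument of Moon and Moser [18]. Take $j\ge2$ disjoint spheres and a further sphere that meets at least one of them. The further sphere avoids at most one of the $j$ subfamilies of size $j-1$. Counting these subfamilies and applying Cauchy–Schwarz gives

$$
j\,t_j^2/t_{j-1}\le t_j+(j-1)t_{j+1}.
$$

By induction, $t_{j+1}/t_j\ge1-jo_3$. With $N=35/6$, it follows that $Z_r\ge\sum_{j\le6}\binom Nj(m/N)^j$. Since $\binom N7<0$, Taylor's theorem shows that this sum is at least $(1+m/N)^N$. ∎

**Case $d=2$.** Substitute $|x|^2=r^2+s^2-2rs\cos\theta$, and use Neumann's addition theorem [21, §11.2]:

$$
\begin{aligned}
A_k(r,s)&=2\pi rs\int_0^\pi J_0\big(k\sqrt{r^2+s^2-2rs\cos\theta}\big)\sin\theta\,d\theta\\
&=4\pi rs\Big[J_0(kr)J_0(ks)-2\sum_{j\ge1}\frac{J_{2j}(kr)J_{2j}(ks)}{4j^2-1}\Big].
\end{aligned}
$$

The functions $e_j(r)=\sqrt{4j}\,J_{2j}(kr)$, $j\ge1$, are orthonormal in $L^2(dr/r)$ [21, §13.41]. Put $h=gf/Z_r$ and discard the positive term. By Bessel's inequality, the left side of (1) is at least

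$$
-8\pi\sum_{j\ge1}\frac{\langle e_j,r^2h\rangle^2_{dr/r}}{4j(4j^2-1)}
\ \ge\ -\frac{2\pi}3\int r^3h^2\,dr
\ =\ -\frac{2\pi}3\int\frac{r^3f(r)}{Z_r}\,g^2\,d\nu .
$$

Monotonicity gives $\pi r^3f(r)/3\le m$, and Lemma 2 gives $Z_r\ge(1+3/\sqrt7)m$. The bound for $d=2$ follows.

**Case $d=3$.** Put $G(t)=\sin t-t\cos t$ and $H(a,b)=\frac12[G(a+b)-G(|a-b|)]$. Then $A_k(r,s)=8\pi k^{-3}H(kr,ks)$. Direct integration shows that

$$
H(a,b)=(a+b)\sin a\sin b-2\int_0^{\min(a,b)}\sin(a-t)\sin(b-t)\,dt.
\tag{4}
$$

For $0<\alpha\le6/5$ we have $H(\alpha,\alpha)>0$. Define

$$
N_\alpha(a,b)=\frac{H(a,\alpha)H(b,\alpha)}{H(\alpha,\alpha)}-H(a,b),
\qquad N_\alpha(a)=N_\alpha(a,a).
$$

**Lemma 3.** *For $0<\alpha\le6/5$, the kernel $N_\alpha$ is positive semidefinite, and $N_\alpha(a)\le1.01\,a^2(a-\alpha)^2/\alpha$ for all $a>0$.*

*Proof.* For a compactly supported finite signed measure $h$, put $u(a)=\int H(a,b)\,h(db)$ and $E=-\int u\,dh$. We show that $u(\alpha)=0$ implies

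$$
E\ge0,\qquad u(a)^2\le1.01\,\frac{a^2(a-\alpha)^2}{\alpha}\,E.
\tag{5}
$$

This suffices. Any $h$ can be adjusted by a point mass at $\alpha$ to make $u(\alpha)=0$, and then $E=\iint N_\alpha\,dh\,dh$. Starting from the unit mass at $a$ gives $E=-u(a)=N_\alpha(a)$.

Put $y(t)=\int_{b>t}\sin(b-t)\,h(db)$ and $\beta=y(0)$. By (4),

$$
u(0)=0,\qquad u''+u=2\beta\cos t-2y,\qquad E=2\int_0^\infty y^2-2\beta u'(0).
$$

Substitute for $y$ on $[0,\alpha]$, and use $\int_0^\alpha(u''+u)\cos t\,dt=u'(\alpha)\cos\alpha-u'(0)$. With $J=1+\sin(2\alpha)/(2\alpha)$, this gives

$$
E=\frac12\int_0^\alpha(u''+u)^2-2\beta u'(\alpha)\cos\alpha+\alpha J\beta^2+2\int_\alpha^\infty y^2 .
$$

Define $U,V,Y\ge0$ and $P$ by

$$
U^2=\frac\alpha3\int_0^\alpha(u'')^2,\qquad V=\alpha|\beta|,\qquad
Y^2=2\alpha\int_\alpha^\infty y^2,\qquad P=\frac32\Big(1-\frac{\alpha^2}{\pi^2}\Big)^2.
$$

The function $u$ vanishes at $0$ and $\alpha$. The Dirichlet Green function and Cauchy–Schwarz give

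$$
|u'(\alpha)|\le U,\qquad |u(a)|\le a(\alpha-a)U/\alpha\quad(a\le\alpha).
$$

The sine series gives $\frac\alpha2\int_0^\alpha(u''+u)^2\ge PU^2$. Hence

$$
\alpha E\ge PU^2-2UV\cos\alpha+JV^2+Y^2.
\tag{6}
$$

We need three elementary facts:

$$
2\cos\alpha\le J,\qquad P\le J,\qquad \Delta:=P-\cos^2\alpha/J\ge1/1.01.
\tag{7}
$$

The first follows from $J\ge1+\cos^2\alpha$. For the second, $J>3/2$ when $\alpha\le0.9$, and $J>1.28>P$ otherwise. For the third, put $t=\alpha^2$ and use

$$
\begin{gathered}
P-\tfrac1{1.01}\ge0.5099-0.304t+0.0153t^2>0,\\
J\ge2-\tfrac23t+\tfrac2{15}t^2-\tfrac4{315}t^3,\qquad
\cos^2\alpha\le1-t+\tfrac13t^2-\tfrac2{45}t^3+\tfrac1{315}t^4 .
\end{gathered}
$$

These imply

$$
J\big(\Delta-\tfrac1{1.01}\big)\ge0.0198+0.052t-0.0321t^2-0.0128t^3+0.0027t^4-0.0002t^5 .
$$

The polynomial is concave on $[0,1.44]$ and positive at both ends. This proves (7).

Now (6) gives $\alpha E\ge\Delta U^2$, which proves (5) for $a\le\alpha$. For $a=\alpha(1+s)>\alpha$,

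$$
u(a)=u'(\alpha)\sin(a-\alpha)+\int_\alpha^a\sin(a-t)\,\big(2\beta\cos t-2y(t)\big)\,dt,
$$

so $|u(a)|\le(a-\alpha)\big(U+sV+\sqrt{2s/3}\,Y\big)$. Apply Cauchy–Schwarz with the quadratic form in (6):

$$
u(a)^2\le(a-\alpha)^2\,\alpha E\,\Big[\frac{J+2s\cos\alpha+Ps^2}{J\Delta}+\frac{2s}3\Big].
$$

By (7), the bracket is at most $1.01(1+s)^2$. This proves (5). ∎

**Lemma 4.** *If $\alpha=6/5$ and $a\ge\alpha$, then $6N_\alpha(a)\le0.82\,a^3$.*

*Proof.* For $a\le1.7$ this follows from Lemma 3. For all $a\ge\alpha$,

$$
N_\alpha(a)=c_1a^2+c_2+(c_2+a-c_1a^2)\cos2a+(c_3a-\tfrac12)\sin2a,
$$

where, to five decimals,

$$
c_1=\frac{\sin^2\alpha}{G(2\alpha)}\approx0.35527,\qquad
c_2=\frac{G(\alpha)^2}{G(2\alpha)}\approx0.10110,\qquad
c_3=\frac{2G(\alpha)\sin\alpha}{G(2\alpha)}\approx0.37904 .
$$

For $a\ge3.9$, bounding both trigonometric factors by one gives $N_\alpha(a)\le0.711a^2-0.62a-0.5<0.82a^3/6$.

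On the remaining interval, $\Phi(a)=0.82a^3/6-N_\alpha(a)$ satisfies the following bounds.

| $a$ | 1.7 | 1.9 | 2.1 | 2.3 | 2.5 | 2.7 | 2.9 | 3.1 | 3.3 | 3.5 | 3.7 | 3.9 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\Phi(a)\ge$ | 0.32 | 0.25 | 0.16 | 0.10 | 0.13 | 0.26 | 0.50 | 0.82 | 1.14 | 1.42 | 1.60 | 1.69 |

On $[1.7,3.9]$, the coefficients of $1$, $\cos2a$ and $\sin2a$ in $N_\alpha''$ have absolute values at most $0.72$, $6.45$ and $3.18$. Thus $|N_\alpha''|<8$ and $|\Phi''|<12$. Linear interpolation of $\Phi$ therefore has error at most $12(0.2)^2/8=0.06$, so $\Phi>0$. ∎

We now complete the case $d=3$. The kernel $H+N_\alpha$ is positive semidefinite of rank one. By Lemma 3, (1) holds at frequency $k$ with $\kappa$ replaced by the trace

$$
\tau=\frac{8\pi}{k^3}\int N_\alpha(kr)\,\nu(dr)
=\int\frac{6N_\alpha(kr)}{(kr)^3}\,\frac{\gamma f(r)r^3}{Z_r}\,dr.
$$

Define $\rho_0$ by $m(\rho_0)=0.7$. Choose $\alpha=\min(k\rho_0,6/5)$, and put

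$$
\rho=\alpha/k,\qquad M=m(\rho)\le0.7,\qquad x=r/\rho .
$$

By Lemma 3, the first factor in the last integral is at most $6.06(x-1)^2/x$.

*Radii below $\rho$.* The function $r^2/(\rho-r)$ increases and $f$ does not. Chebyshev's integral inequality for the measure $(\rho-r)^3dr$ gives

$$
\gamma\int_0^\rho f(r)\,r^2(\rho-r)^2\,dr\le\frac{2\rho}{15}M .
$$

Since $Z_r\ge1$, these radii contribute at most $0.808M$ to $\tau$.

*Radii above $\rho$.* Fix $r>\rho$ and put $\vartheta=\gamma f(r)\rho^4/(4M)\in[0,1]$. On $(0,r)$, split $f$ into the constant $f(r)$ and a nonnegative remainder. Using $r-s\ge x(\rho-s)$, we obtain

$$
\frac{m(r)}M-1\ge\vartheta(x^4-1)+(1-\vartheta)(x^3-1),
\qquad
\frac{r\,m'(r)}{Mx^3}\ge4\vartheta x+3(1-\vartheta).
\tag{8}
$$

For $x\ge1$, both $x+x^2+x^3+x^4$ and $\frac34+\frac74(x+x^2+x^3)$ are at least $24(x-1)$. This follows from their tangent lines at $1.5$ and $1.76$, respectively. The product of the right sides in (8) is therefore at least

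$$
4\vartheta^2x(x^4-1)+\vartheta(1-\vartheta)\big[4x(x^3-1)+3(x^4-1)\big]\ge96\,\vartheta(x-1)^2 .
$$

Since $\gamma f(r)r^4=4\vartheta Mx^4$, this yields

$$
\frac{6(x-1)^2}{x}\,\gamma f(r)r^3\le\frac14\Big(\frac{m(r)}M-1\Big)m'(r).
\tag{9}
$$

If $k\rho_0\le6/5$, then $M=0.7$. By (9) and Lemma 2,

$$
\begin{aligned}
\tau&\le0.808M+0.2525\int_M^\infty\Big(\frac mM-1\Big)\frac{dm}{\Psi(m)}\\
&=0.5656+\frac{0.2525}{0.7}\cdot\frac{1225}{667}\cdot1.12^{-23/6}<0.995 .
\end{aligned}
\tag{10}
$$

Otherwise $\alpha=6/5$. We may then also use Lemma 4 and $\gamma f(r)r^3\le m'(r)$, which give

$$
\tau\le\Theta(M):=0.808M+\int_M^\infty\min\Big\{0.2525\Big(\frac mM-1\Big),\,0.82\Big\}\frac{dm}{\Psi(m)} .
$$

Put $W(t)=\int_t^\infty dm/\Psi(m)$. The last integral equals $0.2525\int_1^{1+0.82/0.2525}W(sM)\,ds$. Since $W$ is convex, so is $\Theta$. Now $\Theta(0+)=0.82\cdot35/29<0.99$, and $\Theta(0.7)<0.995$ by (10). Hence $\tau<0.995$ for every $k>0$. ∎

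### A.3 Proof of Proposition 3

We first show that $\kappa$ is continuous in the following sense. Suppose that measures $\Lambda_j$ satisfy (S1), and that $\Lambda_j((0,r])\to\Lambda_\infty((0,r])$ for all $r$, where $\Lambda_\infty$ has no atoms. We claim that $\kappa(\Lambda_j)\to\kappa(\Lambda_\infty)$.

Each term of the series for $Z_r$ integrates a continuous function of the radii. So $Z_r$ converges locally uniformly, and $\nu_j\to\nu_\infty$ weakly, with the uniform tails (2). Choose random variables $S_j\to S_\infty$ with the normalized laws $\nu_j/|\nu_j|$. The convergence holds in every $L^p$.

On the underlying probability space, the kernel $|\nu_j|A_k(S_j,S_j')$ has the same nonzero spectrum as $A_k$ on $L^2(\nu_j)$. Comparing the two shells of integration gives, uniformly in $k$,

$$
|A_k(r,s)-A_k(r',s')|\le C(|r-r'|+|s-s'|)(1+r+r'+s+s')^{d-1}.
$$

The kernels thus converge in Hilbert–Schmidt norm uniformly in $k$, which proves the claim.

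Let $\Lambda^{(a)}((0,r])=r^a$. Proposition 2 and continuity at $a=1$ give $a_0\in(1,2)$ such that $\kappa(\Lambda^{(a)})\le0.997$ for $0<a<a_0$.

We now verify (S2) and a stronger form of (S1), namely $\Lambda((0,1])\ge1$ and $\Lambda((0,r])\le4r^2$ for $r\ge1$.

- In case (A), $\Lambda((0,1])=1$ and $\Lambda((0,r])\le r$ for $r\ge1$. Proposition 2 gives (S2).
- In case (B) with $z$ small, $\Lambda$ is a probability measure on $(0,1]$, and $\kappa\le z\gamma(2\bar r)^d$, with $\bar r$ in the original units.
- In case (B) with $z\to\infty$, we have $\ell\to0$. Regular variation gives $z\ell^dF(\ell)\to1$, so $\Lambda((0,r])\to r^a$. Potter's bound gives $F(\ell r)/F(\ell)\le2r^2$ for $1\le r\le s_0/\ell$, with $s_0>0$ fixed. The same bound holds for larger $r$ once $\ell$ is small, because $F(\ell)/\ell^2\to\infty$. Continuity of $\kappa$ gives (S2) for large $z$.

Finally, $t\Lambda$ satisfies (S1) for $\frac12\le t\le2$. Up to a change of scale it is the measure belonging to $(F,tz)$, which is admissible for $t$ near 1. ∎

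### A.4 Proof of Proposition 4

We use the Bochner argument of [3, 12] in the covariance form of Helffer and Sjöstrand [7], with an exponential weight as in [4].

**The weighted kernel.** Write $\tilde\sigma=dx\,\nu(dr)$, and let $\mathcal A$ be the integral operator on $L^2(\tilde\sigma)$ with kernel $I(B\text{ crosses }B')$. In $\mathbb R^d$, Plancherel's theorem and (S2) give $\mathcal A\ge-0.999$.

On the torus, Fourier series give the same bound for the periodized kernel. It differs from the crossing kernel only when $r+s>T/2$. By Young's inequality, the norm of the difference is at most the $L^2(\nu\otimes\nu)$ norm of $\gamma(r+s)^dI(r+s>T/2)$. By (2), this is below $1/4000$ once $T$ exceeds an absolute constant. For smaller $T$, the proposition holds by enlarging $C$.

For a sphere $B$ with center $y$, put $\varphi(B)=\exp\big(\theta(|y-x|-\rho)^+\big)$. The symmetric part of $\varphi\mathcal A\varphi^{-1}-\mathcal A$ has norm at most the $L^2(\nu\otimes\nu)$ norm of $\gamma(r+s)^d\big(\cosh(\theta(r+s))-1\big)$. So, for a small absolute $\theta>0$,

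$$
\langle g,(1+\varphi\mathcal A\varphi^{-1})g\rangle\ge\varepsilon_0\|g\|^2,
\qquad\varepsilon_0=1/2000.
\tag{11}
$$

The inequality persists when $\tilde\sigma$ is replaced by any measure $\xi\le\tilde\sigma$, as one sees by applying it to $g\,d\xi/d\tilde\sigma$.

**A covariance bound.** Consider the nested model with a boundedly supported intensity $\xi\le\tilde\sigma$. Call $B$ *free* in $\omega$ if it crosses no member of $\omega$. Put

$$
\nabla u(\omega,B)=u(\omega\cup\{B\})-u(\omega),
\qquad
(g,h)=\mathbb E\int_{B\text{ free}}gh\,d\xi .
$$

Let $\mathcal L$ generate the reversible process in which spheres die at rate one and free spheres are born with intensity $\xi$. Then $-\mathbb E[X\mathcal Lu]=(\nabla X,\nabla u)$.

For bounded $Y$, let $u=(\varepsilon-\mathcal L)^{-1}Y$ and $h=\nabla u$. Subtracting the resolvent equations at $\omega\cup\{B\}$ and at $\omega$ gives

$$
(1+\varepsilon)h(\omega,B)-\mathcal L^Bh(\cdot,B)(\omega)
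+\int_{\substack{B'\text{ free in }\omega\\B'\text{ crosses }B}}h(\omega,B')\,\xi(dB')=\nabla Y(\omega,B).
$$

Here $\mathcal L^B$ is the generator with births that cross $B$ suppressed. It is reversible for the law of $\omega$ conditioned on $B$ being free.

Pair the equation with $\varphi^2h$. The term containing $-\mathcal L^B$ is nonnegative. Applying (11) for each $\omega$ gives $\varepsilon_0\|\varphi h\|\le\|\varphi\nabla Y\|$, in the norm of $(\cdot,\cdot)$.

Next, $\mathbb E[X(Y-\varepsilon u)]=(\nabla X,h)$. The process regenerates at the empty configuration, so $\varepsilon u\to\mathbb EY$ boundedly as $\varepsilon\downarrow0$. For $X$ of at most linear growth in the number of spheres, we conclude that

$$
|\mathrm{Cov}(X,Y)|\le\varepsilon_0^{-1}\,\|\varphi^{-1}\nabla X\|\,\|\varphi\nabla Y\|.
\tag{12}
$$

**Interpolation.** By comparing both families with their intersection, we may assume that they are $\mathcal D'\subset\mathcal D$. Let $\xi_t$ equal $\tilde\sigma$ on $\mathcal D'$ and $t\tilde\sigma$ on $\mathcal D\setminus\mathcal D'$. Let $X$ count the spheres in $\mathcal D\setminus\mathcal D'$. Let $Y$ be the indicator of an event determined by the maximal spheres that meet $B(x,\rho)$.

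The function $Y$ depends only on spheres that meet $B(x,\rho)$. By (2), $\|\varphi\nabla Y\|^2\le C(1+\rho)^d$.

A sphere $B(y,s)\in\mathcal D\setminus\mathcal D'$ satisfies $|y-x|+s>\rho+D$, so $\varphi^{-2}\le e^{-\theta D}e^{\theta s}\varphi^{-1}$ there. Integrating gives $\|\varphi^{-1}\nabla X\|^2\le Ct(1+\rho)^de^{-\theta D}$.

By (12),

$$
\Big|\frac{d}{dt}\mathbb E_tY\Big|=\frac{|\mathrm{Cov}_t(X,Y)|}t\le Ct^{-1/2}(1+\rho)^de^{-\theta D/2}.
$$

Integrate over $t\in(0,1)$ and apply Proposition 1 at both endpoints. ∎

### A.5 Proofs of Proposition 5 and Theorem 1

**Draw is correct if its calls to Test are.** Removing an increasing family from a hereditary family leaves a hereditary family. The members of $\mathcal T$ that precede a given sphere form an increasing family. So all families passed to Test are hereditary.

Let $\mathcal D^B$ be $\mathcal D$ with the members of $\mathcal T$ preceding $B$ removed. Under $\mu_{\mathcal D}$, none of those members is present with probability $Z(\mathcal D^B)/Z(\mathcal D)$. The first sphere present in $\mathcal T$ has $\sigma$-density $Z(\mathcal D^B\setminus\mathcal N(B))/Z(\mathcal D)$. Ties have measure zero, so its hazard measure on $\mathcal T\cap\mathcal D$ is

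$$
p_{\mathcal D^B}(B)\,\sigma(dB).
\tag{13}
$$

Given that the first sphere is $B$, the others have law $\mu_{\mathcal D^B\setminus\mathcal N(B)}$. Draw accepts its first sphere with the hazard (13) and continues with this family. Iteration proves the claim.

**Test is correct if its calls to Draw are.** Suppose first that $r>R$. Then $\prod_{j\le k+1}p_j=p_{\mathcal D}(B)$. For $j\le k$ we have $B_j\in\mathcal D_j$, so (2) and (3) give $c\le p_j\le2/5$. Lemma 1 applies, and the output has bias $2^{k-1}p_{\mathcal D}(B)=p_{\mathcal D}(B)/b(r)$.

Now suppose that $r\le R$ and that Step 5 is reached. By (2) and (3),

$$
p_*:=e^{-CR^d}\le p^0\le b(r)/2 .
$$

The spheres of $\omega_2$ have radii at most $R$. Thus $\mathcal D^0$ and $\mathcal D^1$ agree inside $B(x,L-2R)$. For large $R$, Proposition 4 gives

$$
|p^1-p^0|\le CR^de^{-c(L-3R)}\le\delta p_*/2 .
$$

Hence $p_*/4\le q\le3/4$.

To toss a coin of bias $q$, first form a coin of bias $s=\frac12(1-p^1)+\frac12(1-\delta)p^0$ as a mixture. Since $1-2s=\delta b(r)q$, it suffices to double $s$, take the complement, and multiply by $1/(\delta b(r))$. Each operation is covered by Lemma 1, with bounds depending only on $R$ and $d$.

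Given $\omega_2$, the spheres inside and outside $B(x,L)$ do not interact. Therefore $\mathbb E[p^1\mid\omega_1]=p_{\mathcal D'}(B)$. Steps 5 and 6 together have bias $p_{\mathcal D'}(B)/b(r)$. Averaging over $\omega_1$ gives $p_{\mathcal D}(B)/b(r)$.

**Size of the recursion.** Replace the calls to Test at depth $j$ by exact oracles of unit cost. By the preceding arguments, this truncated algorithm is correct.

Let $S$ be the total work of a call to Test, including its descendants. For now, charge $(1+r)^d$ for each membership check of a sphere of radius $r$. Write $\|\cdot\|_p$ for the $L^p$ norm conditional on the history at the start of the call, and take $p=d+2$.

Give a sphere the weight $w(r)=1$ if $r\le R$, and $w(r)=Ar^{3d}$ if $r>R$, with $A\ge1$ chosen below. Let $V$ be the total weight of the proposals in the Draws that a call invokes directly. We claim that

$$
2\|V\|_{3p}^3\le w(r)/2.
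\tag{14}
$$

By (S1), $\int_{r>R}r^ib(r)\Lambda(dr)\le C_ie^{-R/4}$ for each fixed $i$. If $R$ is large in terms of $A$, the total weight of the proposals that meet a unit cube therefore has its first $3p$ cumulants bounded by an absolute constant.

For $r>R$, Minkowski's inequality and the tails in Lemma 1 now give $\|V\|_{3p}\le C_1r^d$, where $C_1\ge1$ is independent of $A$ and $R$. Take $A=4C_1^3$.

For $r\le R$, the first $3p$ cumulants of the weight proposed in Step 4 are at most $CA^{3p}L^de^{-R/4}$. The weight proposed in Step 6 has $3p$-th moment at most $C\delta L^{3pd}$. Both bounds tend to zero as $R\to\infty$. So (14) holds for all large $R$, and we fix such an $R$.

Let $K_j$ be the supremum of $\|S\|_p/w(r)$ over all calls, with truncation at depth $j$. The work of a call, excluding its descendants, has $L^p$ norm at most $Cw(r)$. If a call has an $i$-th child, then $V\ge i$, so that child has weight at most $V^3/i^2$. Condition at the start of each child and apply Minkowski's inequality. With (14), this gives

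$$
K_{j+1}\le C+K_j/2 .
$$

Thus $K_j\le C$ for all $j$. A run that reaches depth $j$ has $S\ge j$, and the probability of this tends to zero. The actual algorithm agrees with the truncated one on all other runs. It therefore terminates, is exact, and satisfies the same moment bound. This proves Proposition 5. ∎

**Proof of Theorem 1.** Proposition 3 gives the stability condition. If $T\le4L$, the total intensity is bounded by (S1), and naive AR takes constant expected time. Otherwise, exactness follows from Proposition 5 by successive conditioning.

Let $S_i$ be the charged work for the cube $Q_i$. The preceding argument gives $\mathbb E[S_i^{d+2}\mid\text{past}]\le C$. Proposals are generated by thinning on unit intervals of radii, using the summable upper bounds from (S1).

It remains to implement the membership checks. For each cube $Q$, store whether it has been processed, together with a list of the output spheres that meet it. Let $n_Q$ be the length of this list at the start of stage $i$. By Proposition 1 and (2), $\mathbb En_Q\le C$. Hence

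$$
Y_i=\sum_Qn_Q\,(1+\operatorname{dist}(Q,Q_i))^{-d-1}
$$

has bounded mean. It is determined by the past.

All spheres handled in stage $i$ lie within distance $CS_i$ of $Q_i$. Each list consulted therefore has length at most $CY_iS_i^{d+1}$. The deletions made during the stage are described by at most $CS_i$ rules, each checked in constant time. So the stage takes time at most $C(1+Y_i)S_i^{d+2}$, whose mean is bounded. There are at most $Cn$ stages.

Finally, the expected number of spheres is $\int_{\mathcal D}p_{\mathcal D}(B)\,\sigma(dB)$. For $T\ge4$, the spheres of radius at most 1 contribute at least $cT^d$, by (3) and (S1). ∎

### A.6 Proof of Theorem 2

Part 1 follows from Propositions 3 and 4.

For part 2, the radii are bounded, so a boundary condition changes the family in a large cube only near its boundary. By part 1, the local laws converge in total variation as the cube grows, uniformly over boundary conditions. The limit is a Gibbs measure, and every Gibbs measure equals it.

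For part 3, fix $(F,z)$ and allow constants to depend on them. Take $R$ larger than every radius in the support of $\Lambda$. Only Step 6 then produces recursive calls. Its proposals have mass at most $M_0=C_dL^d$, with $C_d$ depending only on $d$. We may assume that $\delta M_0\le1/2$.

In a complete run of Test, let $N$ be the number of Poisson points generated, including those in naive AR. Let $M$ be the total mass of the Poisson processes used. Let $\phi_j$ be the supremum of $\mathbb Ee^{\theta(N+M)}$ over calls truncated at depth $j$. Lemma 1 and the exponential tails of naive AR give, for small $\theta>0$,

$$
\phi_{j+1}\le(1+C\theta)\Big[1-\delta+\delta\exp\big(\theta M_0+M_0(e^\theta\phi_j-1)\big)\Big].
$$

At $\theta=0$, the right side has value 1 and slope at most $1/2$ at $\phi_j=1$. It is therefore less than $\phi_*$ at some $\phi_*>1$, and this remains true for small $\theta>0$. By induction and Fatou's lemma, $\mathbb Ee^{\theta(N+M)}\le\phi_*$ uniformly in $\mathcal D$ and $B$.

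By Proposition 3, the same algorithm is exact for $t\Lambda$ when $t$ is near 1. Only its Poisson intensities change. If $\chi$ denotes the output of Test, a change of measure gives

$$
p^{(t)}_{\mathcal D}(B)=b(r)\,\mathbb E\big[\chi\,t^Ne^{-(t-1)M}\big].
$$

The right side is analytic and bounded on a complex disc about $t=1$, uniformly in $\mathcal D$ and $B$. Taking $\mathcal T$ to be all spheres in (13) gives

$$
\log Z^{(t)}(\mathcal D)=t\int_{\mathcal D}p^{(t)}_{\mathcal D^B}(B)\,\sigma(dB).
$$

So the finite-volume pressures extend to uniformly bounded analytic functions on that disc. They converge for real $t$, and Vitali's theorem shows that $\Pi$ is analytic at $z$. ∎
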